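# Convergence and Divergence of the EM Iteration for Robust $f$-Projections on Infinite State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the alternation of $f$-projections and reverse $f$-projections for an investor with weak information in a market that is complete once an initial factor is known. For logarithmic utility this is the EM, or Richardson–Lucy, iteration, whose convergence is classical on finite spaces. We work on arbitrary measurable spaces and assume that some solution has finite relative entropy with respect to the initial measure. The iterates then converge in variation if the kernel dominates a fixed multiple of the optimally fitted law, or if the data have finite support. Without such a condition convergence can fail: we construct an identifiable countable mixture with exact data for which no subsequence converges setwise. Both results also hold for power utility with relative risk aversion greater than one. For kernels and data bounded above and away from zero, and an exact solution of finite entropy, we deduce that the EM iteration stopped by the discrepancy principle converges in variation as the data error vanishes.

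**Keywords:** $f$-projections, robust utility maximization, weak information, alternating minimization, EM algorithm

**JEL Classification:** C61, D81, G11

**AMS (2020) Subject Classification:** 62B10, 65R32, 91G10

## 1 Introduction

A robust utility maximization problem becomes a classical one as soon as a worst case measure is known. How can this measure be found?

Gundel [9] characterizes it by the dual problem

$$\text{Minimize } f(P|Q) \text{ over all } P\in\mathcal P \text{ and } Q\in\mathcal Q, \tag{1}$$

where $\mathcal P$ is the set of martingale measures and $\mathcal Q$ the set of subjective measures. Minimizing over $P$ alone gives the $f$-projection, and minimizing over $Q$ alone gives the reverse $f$-projection. It is natural to apply the two in turn. We ask whether the resulting measures converge.

We consider a model in which both projections are explicit. The set $\mathcal Q$ describes weak information in the sense of Baudoin [3]: a random variable $Y$ is known to have the law $G$. The market is complete given an initial factor $\theta$, and $K(\theta,\cdot)$ is the conditional risk neutral law of $Y$. A martingale measure is determined by the law $\pi$ of the factor. For logarithmic utility the alternation reads

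$$\pi_{n+1}(d\theta)=\pi_n(d\theta)\int K(\theta,dy)\,\frac{dG}{d(\pi_nK)}(y). \tag{2}$$

This is the deconvolution method of Richardson [16] and Lucy [12], the EM algorithm for mixtures and for emission tomography [18], and Cover's algorithm for log-optimal portfolios [6]. Vardi and Lee [17] survey its uses.

In 1984, Csiszár and Tusnády [7] studied alternating minimization of relative entropy between two convex sets. They proved convergence of the *values* on general spaces and convergence of the *measures* on finite spaces. Their method has recently been applied to robust logarithmic utility in [1]. The continuous version of (2) was investigated by Mülthei and Schorr [13]. In 2007, Resmerita, Engl and Iusem [15] studied its weak convergence and a stopping rule under boundedness assumptions. Chae, Martin and Walker [5] obtained weak convergence under identifiability and further conditions, and Pouchol and Verdier [14] described weak cluster points for finitely many observations. As far as we know, convergence in variation has remained open even for kernels that are bounded above and away from zero.

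Assume that some solution $\pi^*$ has finite relative entropy with respect to $\pi_0$. We prove the following.

- If $K(\theta,\cdot)\ge\varepsilon\,\pi^*K$ for some $\varepsilon>0$ and all $\theta$, or if $G$ has finite support, then $\pi_n$ converges in variation to a solution (Theorem 1 and Proposition 1). No topology or uniqueness is needed.
- For general kernels this is false, even if the spaces are countable, $\pi\mapsto\pi K$ is injective and $G=\pi^*K$. It remains false if $1/\varepsilon$ is replaced by a function of $y$ with any prescribed degree of integrability (Theorem 2).

In particular, the theorem of Csiszár and Tusnády on convergence of the measures does not extend to infinite spaces. Both statements also hold for power utility with relative risk aversion greater than one.

The main idea for the first result is to bound the entropy of a later iterate with respect to an earlier one. The same use of decreasing residuals is familiar from the Landweber iteration in Hilbert space [10]. For the second result we move mass to infinity in many small steps whose costs are quadratic, as in the Hilbert space examples of Baillon [2] and Hundal [11]. Those examples rely on nonlinear convex functions or sets. Our sets are defined by linear constraints, and for linear subspaces of a Hilbert space alternating projections converge in norm. The new ingredient is a way to use rare observations to switch a linear constraint off after it has acted.

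Section 2 describes the model, and Section 3 identifies the iteration. Convergence is proved in Section 4 and divergence in Section 5. Section 6 contains a diffusion example. In Section 7 we treat perturbed data.

## 2 Preliminaries

Let $(\Omega,\mathcal F,P_0)$ carry random elements $\vartheta$ and $Y$ with values in measurable spaces $\Theta$ and $\mathsf Y$. Let $\pi_0$ be the law of $\vartheta$, and let the Markov kernel $K$ be a conditional law of $Y$ given $\vartheta$. We write

$$\pi K:=\int\pi(d\theta)K(\theta,\cdot),\qquad K\varphi(\theta):=\int K(\theta,dy)\varphi(y).$$

Put $\mu:=\pi_0K$ and fix a probability measure $G=g\mu$. For a probability measure $\pi\ll\pi_0$ let $g_\pi:=d(\pi K)/d\mu$ and $P_\pi:=\frac{d\pi}{d\pi_0}(\vartheta)P_0$. We define

$$\mathcal P:=\{P_\pi:\pi\ll\pi_0\},\qquad \mathcal Q:=\{Q\ll P_0: Y\text{ has the law }G\text{ under }Q\}.$$

Throughout, $\alpha\in(0,1]$ is fixed, and the utility function has constant relative risk aversion $1/\alpha$. Its convex conjugate is $-\log z-1$ for $\alpha=1$ and a negative multiple of $z^{1-\alpha}$ for $\alpha<1$. Hence (1) amounts to minimizing

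$$D_1(Q|P):=H(Q|P),\qquad D_\alpha(Q|P):=\frac1{\alpha-1}\log\int (dQ)^\alpha(dP)^{1-\alpha}\quad(\alpha<1),$$

where $H$ denotes relative entropy.

**Definition 1** *A minimizer of $D_\alpha(Q|\cdot)$ on $\mathcal P$ is called an $f$-projection of $Q$. A minimizer of $D_\alpha(\cdot|P)$ on $\mathcal Q$ is called a reverse $f$-projection of $P$.*

We denote the variation norm by $\|\cdot\|$. We use the data processing inequality for $D_\alpha$, the chain rule and lower semicontinuity of $H$, and Pinsker's inequality $\|Q-P\|^2\le2H(Q|P)$. We also need

$$h(z):=z-1-\log z=\int_1^z\frac{t-1}{t}\,dt\ \ge\ \frac{(z-1)^2}{2\max(1,z)}\qquad(z>0). \tag{3}$$

## 3 Alternating $f$-Projections

Starting from $\pi_0$, we put $g_n:=g_{\pi_n}$ and $r_n:=g/g_n$, with $r_n:=0$ on $\{g=0\}$, and define

$$\pi_{n+1}:=\frac{(Kr_n^\alpha)^{1/\alpha}}{\int (Kr_n^\alpha)^{1/\alpha}d\pi_n}\;\pi_n,\qquad P_n:=P_{\pi_n},\qquad Q_n:=r_n(Y)P_n. \tag{4}$$

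For $\alpha=1$ this is (2). For $\alpha=1/2$ it is, up to normalization, the Hellinger iteration of Eggermont and LaRiccia; see [4].

**Lemma 1** *The iteration (4) is well defined, and its denominator is at most one. The measure $Q_n$ is a reverse $f$-projection of $P_n$, and $P_{n+1}$ is an $f$-projection of $Q_n$. The sequence $D_\alpha(Q_n|P_n)=D_\alpha(G|\pi_nK)$ is nonincreasing.*

*Proof* Suppose that $G\ll\pi_nK$, as is the case for $n=0$. Then $\int Kr_n\,d\pi_n=1$, so the denominator lies in $(0,1]$ by Jensen's inequality. The event $\{Kr_n^\alpha(\vartheta)=0\}$ is $Q_n$-null. Hence $Q_n\ll P_{n+1}$ and $G\ll\pi_{n+1}K$.

By data processing, $D_\alpha(Q|P_n)\ge D_\alpha(G|\pi_nK)$ for all $Q\in\mathcal Q$, with equality for $Q_n$. For $\alpha=1$, the measure $\pi_{n+1}$ is the law of $\vartheta$ under $Q_n$, and

$$H(Q_n|P_\pi)=H(\pi_{n+1}|\pi)+H(Q_n|P_{n+1}).$$

For $\alpha<1$ we have to maximize $\int Kr_n^\alpha\,(d\pi_n)^\alpha(d\pi)^{1-\alpha}$, and Hölder's inequality gives $\pi=\pi_{n+1}$. Monotonicity follows. □

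**Definition 2** *A probability measure $\pi^*\ll\pi_0$ is called a* solution *if $D_\alpha(G|\pi^*K)$ is finite and minimal among all $\pi\ll\pi_0$. It is called* exact *if $\pi^*K=G$.*

For a solution $\pi^*$, the measure $P_{\pi^*}$ and its reverse $f$-projection solve (1). Our basic assumption is that

$$\text{there is a solution }\pi^*\text{ with }H(\pi^*|\pi_0)<\infty. \tag{A1}$$

Let $g^*:=g_{\pi^*}$. Then $g^*>0$ holds $G$-almost surely. For $\alpha=1$ this follows from the finiteness of the divergence. For $\alpha<1$, passing to $(1-t)\pi^*+t\pi_0$ would otherwise increase $\int g^\alpha g_\pi^{1-\alpha}d\mu$ by a term of order $t^{1-\alpha}$, at a loss of order $t$.

Let $\zeta$ be proportional to $(g/g^*)^\alpha$ on $\{g>0\}$ and zero elsewhere, normalized so that $\Gamma:=\zeta g^*\mu$ is a probability measure. Then $\Gamma$ is equivalent to $G$. We put

$$L_n:=g_n/g^*,\qquad d_n:=-\int\log L_n\,d\Gamma .$$

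If $\pi^*$ is exact, then $\Gamma=G$ and $d_n=H(G|\pi_nK)$. In general, (4) can be written as

$$\pi_{n+1}=\frac{R_n}{Z_n}\pi_n,\qquad R_n:=\big(K(\zeta L_n^{-\alpha})\big)^{1/\alpha},\qquad Z_n:=\int R_n\,d\pi_n. \tag{5}$$

For $\alpha=1$, part (iii) of the next lemma is the classical monotonicity property of [7].

**Lemma 2** *Assume (A1).*

(i) *$K\zeta\le1$ holds $\pi_0$-almost surely, with equality $\pi^*$-almost surely. In particular,*

$$d_n=\int h(L_n)\,d\Gamma+\Big(1-\int L_n\,d\Gamma\Big) \tag{6}$$

*is a sum of two nonnegative terms.*

(ii) *$R_n\le K(\zeta/L_n)$ and $0\le-\log Z_n\le\frac{1-\alpha}{\alpha}d_n$.*

(iii) *$H(\pi^*|\pi_{n+1})+d_n\le H(\pi^*|\pi_n)$.*

*Proof* (i) Let $\phi(z):=(z^{1-\alpha}-1)/(1-\alpha)$, with $\phi:=\log$ for $\alpha=1$. Optimality of $\pi^*$ means that $\int\phi(g_\pi/g^*)d\Gamma\le0$ for all $\pi\ll\pi_0$. Apply this to $(1-t)\pi^*+t\pi$, divide by $t$ and let $t\downarrow0$. Fatou's lemma gives

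$$\int K\zeta\,d\pi=\int g_\pi/g^*\,d\Gamma\le1.$$

Equality holds for $\pi=\pi^*$, and (i) follows.

(ii) The measure $\zeta(y)K(\theta,dy)$ has mass at most one, so Hölder's inequality gives the bound on $R_n$. Integrating it yields $Z_n\le1$. By Jensen's inequality,

$$Z_n^\alpha\ge\int R_n^\alpha d\pi_n=\int L_n^{1-\alpha}d\Gamma\ge e^{-(1-\alpha)d_n}.$$

(iii) By (i) and Jensen's inequality, $\log R_n\ge-K(\zeta\log L_n)$ holds $\pi^*$-almost surely. The right-hand side is well defined because $\log^+L_n\le L_n\in L^1(\Gamma)$. Thus $\int\log(R_n/Z_n)\,d\pi^*\ge d_n$, and (iii) follows inductively from (5). □

## 4 Convergence Results for Kernels with a Lower Bound

In this section we assume in addition that for some $\varepsilon\in(0,1]$,

$$g_n\ge\varepsilon g^*\quad G\text{-almost surely for all }n. \tag{A2}$$

**Proposition 1** *Under (A1), Assumption (A2) holds in each of the following cases.*

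(i) *$K(\theta,\cdot)\ge\varepsilon\,\pi^*K$ for some $\varepsilon>0$ and all $\theta$. This includes kernels with a density that is bounded above and away from zero.*

(ii) *$G$ is a finite combination of point masses.*

*Proof* Case (i) is immediate. In case (ii), Lemma 2 bounds $\int h(L_n)d\Gamma$ by $H(\pi^*|\pi_0)$. Since $h(0+)=\infty$, the values of $L_n$ at the finitely many atoms of $\Gamma$ stay away from zero. □

**Theorem 1** *Assume (A1) and (A2). Let $C:=5/(\alpha\varepsilon^2)$; for $\alpha=1$ one may take $C:=4/\varepsilon$.*

(i) *For all $m\le n$,*

$$H(\pi_n|\pi_m)\le C\big(H(\pi^*|\pi_m)-H(\pi^*|\pi_n)\big). \tag{7}$$

(ii) *The sequence $(\pi_n)$ converges in variation to a solution $\pi_\infty$. Moreover,*

$$H(\pi_\infty|\pi_n)\to0\qquad\text{and}\qquad H(\pi_\infty|\pi_0)\le C\,H(\pi^*|\pi_0).$$

(iii) *The pairs $(P_n,Q_n)$ converge in variation to a pair that solves (1).*

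**Remark 1** Solutions need not be unique, and $\pi_\infty$ may differ from $\pi^*$. Lemma 2(iii) only shows that $H(\pi^*|\pi_n)$ has a limit. On a finite space one concludes by taking a cluster point for $\pi^*$. Inequality (7) replaces this compactness argument.

*Proof First step.* For $s>0$ and $t\ge\varepsilon$ we have

$$\frac st-1=(s-t)+\frac{(1-t)^2+(s-1)(1-t)}{t}\le(s-t)+\frac{h(s)+3h(t)}{\varepsilon}.$$

Here we used (3) and the identity $(s-1)(1-t)=h(s)+h(t)-h(st)$. Take $s=L_n$ and $t=L_j$. By Lemma 2(i) and (ii),

$$\int (R_j-1)\,d\pi_n\le\int\Big(\frac{L_n}{L_j}-1\Big)d\Gamma\le\frac{d_n+3d_j}{\varepsilon}. \tag{8}$$

*Second step.* Let $j\le n$. For $\alpha=1$, Lemma 1 gives $d_n\le d_j$.

For $\alpha<1$ put $h_\alpha(z):=z-1-\phi(z)$. The quotient $h_\alpha'(z)/h'(z)$ is the slope of the chord of $s\mapsto s^\alpha$ between $1$ and $1/z$. For $z\ge\varepsilon$ it lies in $[\alpha\varepsilon,1]$. Hence $\alpha\varepsilon h\le h_\alpha\le h$ on $[\varepsilon,\infty)$, and (6) yields

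$$\alpha\varepsilon\,d_n\le-\int\phi(L_n)\,d\Gamma\le d_n .$$

The middle term is nonincreasing in $n$ by Lemma 1. Therefore $d_n\le d_j/(\alpha\varepsilon)$.

*Third step.* By (5), (8), Lemma 2(ii) and the second step,

$$H(\pi_n|\pi_m)=\int\sum_{j=m}^{n-1}\log\frac{R_j}{Z_j}\,d\pi_n\le\sum_{j=m}^{n-1}\Big(\int(R_j-1)\,d\pi_n-\log Z_j\Big)\le C\sum_{j=m}^{n-1}d_j .$$

Lemma 2(iii) gives (7).

The sequence $H(\pi^*|\pi_n)$ converges. By (7) and Pinsker's inequality, $(\pi_n)$ is a Cauchy sequence in variation. Let $\pi_\infty$ be its limit. The entropy statements in (ii) follow from (7) by lower semicontinuity. Since $\int h(L_n)d\Gamma\le d_n\to0$, we have $g_{\pi_\infty}=g^*$ on $\{g>0\}$. So $\pi_\infty$ is a solution.

Finally, $P_n\to P_{\pi_\infty}$ in variation, and $dQ_n/dP_0$ converges in probability to the density of $(g/g^*)(Y)P_{\pi_\infty}$. Scheffé's lemma gives (iii). □

For exact data, an arbitrarily small change of the iteration removes the condition on the kernel.

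**Corollary 1** *Let $K$ be arbitrary, and assume that there is an exact solution of finite entropy with respect to $\pi_0$. For $0<\varepsilon<1$, the iteration (4) with the kernel $(1-\varepsilon)K+\varepsilon G$ converges in variation to a measure $\pi$ with $\pi K=G$.*

*Proof* The new kernel has the same exact solutions and satisfies Proposition 1(i). □

## 5 Divergence Results for General Kernels

For exact data, Proposition 1(i) asks for $K(\theta,\cdot)\ge G/M$ with a constant $M$. We now show that $M$ cannot be replaced by a function of $y$ subject only to an integrability condition.

**Theorem 2** *Let $\alpha\in(0,1]$, $\delta\in(0,1)$ and $\psi:[1,\infty)\to[0,\infty)$. There are countable sets $\Theta$ and $\mathsf Y$, a kernel $K$, and probability measures $\pi_0$ and $\pi^*$ with $H(\pi^*|\pi_0)<\infty$ such that the following holds for $G:=\pi^*K$.*

(i) *The map $\pi\mapsto\pi K$ is injective.*

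(ii) *$K(\theta,y)\ge G(y)/M(y)$ for all $\theta$ and $y$, where $\sum_y\psi(M(y))G(y)<\infty$.*

(iii) *There is a point $o\in\Theta$ with $\pi^*(o)\ge1-\delta$ and $\pi_n(o)\le\delta$ for all $n$.*

(iv) *No subsequence of $(\pi_n)$ converges setwise to a probability measure, and $\pi_n(O)$ diverges for some $O\subset\Theta$.*

**Remark 2** (i) Here (1) has a unique minimizing pair, and $\|Q_n-P_n\|=\|G-\pi_nK\|\to0$. Nevertheless neither $P_n(\vartheta\in O)$ nor $Q_n(\vartheta\in O)$ converges.

(ii) The construction moves mass along points $a_1,a_2,\dots$. Each observation $y_j$ imposes a linear constraint, on its own time scale, which shifts a little mass forward. A slack point $s_j$ allows later constraints to shift it further. By itself this would fail: while a constraint acts, the weight of its slack point decays exponentially, and restoring the weight undoes the shift. This resembles the correction step of Dykstra's algorithm [8]. An underexplained observation $z_j$ prevents the decay. A further point $t_j$ eventually explains $z_j$, which keeps the entropy finite.

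### 5.1 The construction

We put

$$\Lambda:=e^4/\delta,\qquad H_0:=1+\log(\Lambda+2),\qquad B:=2H_0+3,\qquad D:=256H_0/\alpha^2 .$$

For each *stage* $k=1,2,\dots$ we choose a finite partition of $[0,1]$. Its intervals are numbered consecutively by $j=1,2,\dots$, stage after stage and from left to right. Interval $j$ is $[p_j^-,p_j]$ and belongs to stage $k(j)$. Let

$$u_j:=\begin{cases}(p_j-p_j^-)\log\dfrac{p_j^-}{1-p_j^-}&\text{if }p_j^->0,\\[2mm]-p_j\,(B+k(j)+2)&\text{if }p_j^-=0.\end{cases}$$

The function $\log\frac p{1-p}$ is increasing and integrable. Its integral over $[0,p]$ is at least $-\log2$ and vanishes for $p=1$. We take the first interval of stage $k$ so short, and the others so fine, that the partial sums of the $u_j$ within that stage differ from these integrals by at most $2^{-k-2}$. Then

$$u_1+\dots+u_j\ge-1\qquad\text{for all }j. \tag{9}$$

We call $j$ *inner* if $p_j<1$. Let $j^*$ be the last index of stage $k(j)+1$, and let $\Delta_j$ be the shortest length of an interval in the stages $1,\dots,k(j)$. We put

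$$\chi_j:=\Delta_je^{-2B/\Delta_j},\qquad \rho_j:=2^{-j-2}\chi_j,\qquad C_j:=16H_0/\rho_j^2,\qquad \eta_j:=\frac{2^{-j-j^*}}{3D}.$$

Next we choose $b_j>0$ so small that, with $\lambda_j:=\eta_jb_j$ and $M_j:=3(4/\lambda_j)^{1/\alpha}$,

$$b_j\le\chi_{j^*},\qquad \frac{b_j}{\eta_j}(C_j+3)\log M_j\le2^{-j}. \tag{10}$$

Finally we choose $\nu_1>\nu_2>\dots>0$ recursively. With $\beta_j:=b_j\nu_j$, $\sigma_j:=\beta_j/M_j$, $T_j:=\lceil C_j/\nu_j\rceil$ and $T_0:=0$, we require

$$\begin{gathered}\nu_j\le\delta\eta_j,\qquad T_j\ge2T_{j-1},\qquad 8\nu_jT_{j-1}\le\alpha4^{-j},\\ \nu_j\psi(M_j)\le2^{-j},\qquad \nu_j\big(B+\log(2/\sigma_j)\big)\le\eta_j^2 .\end{gathered} \tag{11}$$

Each of these conditions holds if $\nu_j$ is small enough.

The state spaces are

$$\Theta:=\{o\}\cup\{a_k:k\ge1\}\cup\{s_j,t_j:j\text{ inner}\},\qquad \mathsf Y:=\{0\}\cup\{y_j:j\ge1\}\cup\{z_j:j\text{ inner}\}.$$

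Terms involving $s_j$, $t_j$ or $z_j$ are omitted when $j$ is not inner. For $k=k(j)$ let

$$w_j:=p_j1_{a_k}-(1-p_j)1_{a_{k+1}}.$$

The kernel is

$$\begin{aligned}K(\theta,y_j)&:=\nu_j\big(2+w_j(\theta)\big)+\eta_j1_{s_j}(\theta),\\ K(\theta,z_j)&:=\sigma_j+\eta_j1_{t_j}(\theta)+\lambda_j\eta_j1_{s_j}(\theta),\end{aligned}$$

with the remaining mass at $0$. Since $\sum\nu_j\le\sum\eta_j\le1/(9D)$, we have $K(\theta,0)\ge1/2$.

The measure $\pi^*$ gives the mass $\tau_j:=(\beta_j-\sigma_j)/\eta_j$ to $t_j$ and the rest to $o$. By (10) and (11), $\sum\tau_j\le\delta/2$. We obtain

$$G(y_j)=2\nu_j,\qquad G(z_j)=\beta_j,\qquad G(0)\ge1/2 .$$

We describe the iterates by their relative weights $\xi_n(\theta):=\pi_n(\theta)/\pi_n(o)$. The initial measure is given by

$$\xi_0(a_1):=\Lambda,\qquad \xi_0(a_k):=2^{-k}\ \ (k\ge2),\qquad \xi_0(s_j):=\sigma_j,\qquad \xi_0(t_j):=\sigma_jM_j^{-T_j}.$$

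The total weight, including that of $o$, is at most $\Lambda+2$. Moreover, $\tau_j/\xi_0(t_j)\le M_j^{T_j+2}$ and $\nu_j(T_j+2)\le C_j+3$. Hence (10) gives

$$H(\pi^*|\pi_0)\le\log(\Lambda+2)+\sum_j\tau_j(T_j+2)\log M_j\le H_0. \tag{12}$$

### 5.2 Estimates for the iterates

Let $A_n:=Kr_n^\alpha$, so that $\xi_{n+1}(\theta)=\xi_n(\theta)\,(A_n(\theta)/A_n(o))^{1/\alpha}$. We define

$$f_j(n):=\frac{r_n(y_j)^\alpha-r_n(0)^\alpha}{\alpha A_n(o)},\qquad J_j(n):=-\nu_j\sum_{l<n}f_j(l),\qquad F_n:=\sum_j\nu_j|f_j(n)| .$$

The number $J_j(n)$ measures the accumulated effect of constraint $j$.

**Lemma 3**

(i) *$\pi_n(o)\ge e^{-B}$ and $\pi_n(t_j)\ge e^{-B/\tau_j}$. In particular, $\xi_n\le e^B$.*

(ii) *$|f_j(n)|\le8/\alpha$, $\ \sum_{n,j}\nu_jf_j(n)^2\le D$ and $\ \sum_nF_n^2\le1/4$.*

(iii) *$|J_j(n)-J_j(m)|\le4^{-j}$ for $m,n\le T_{j-1}$.*

(iv) *For $m\le n$ and all $k$,*

$$-\sum_{l=m}^{n-1}F_l^2\ \le\ \log\frac{\xi_n(a_k)}{\xi_m(a_k)}+\sum_jw_j(a_k)\big(J_j(n)-J_j(m)\big)\ \le\ 0 .$$

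*Proof* (i) By Lemma 2 and (12), $H(\pi^*|\pi_n)\le H_0$ and $\sum d_n\le H_0$. If one term is removed from the sum defining $H(\pi^*|\pi_n)$, the rest is at least $-1$. Hence $\pi^*(\theta)\log(1/\pi_n(\theta))\le H_0+1+1/e$ for each $\theta$. Now use $\pi^*(o)\ge1/2$.

(ii) We have $r_n(y_j)\le2$ and $1/2\le r_n(0)\le2$. Also $A_n(o)\ge r_n(0)^\alpha/2\ge1/4$. This gives the first bound.

Next, $d_n=\sum_yG(y)h(1/r_n(y))$, and (3) gives $(r-1)^2\le8h(1/r)$ for $0<r\le2$. Using $|r^\alpha-1|\le|r-1|$ and $\sum\nu_j\le G(0)$, we get

$$\sum_j\nu_jf_j(n)^2\le\frac{32}{\alpha^2}\sum_j\nu_j\big((r_n(y_j)-1)^2+(r_n(0)-1)^2\big)\le\frac{256}{\alpha^2}d_n .$$

This proves the second bound. By the Cauchy–Schwarz inequality, $\sum F_n^2\le D\sum\nu_j\le1/4$.

(iii) follows from (ii) and (11).

(iv) The function $\ell(x):=\alpha^{-1}\log(1+\alpha x)$ satisfies

$$x-x^2\le\ell(x)\le x\qquad(|x|\le1/2). \tag{13}$$

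The increment of $\log\xi_l(a_k)$ is $\ell(x)$ with $x=\sum_j\nu_jf_j(l)w_j(a_k)$, and $|x|\le F_l\le1/2$. □

The next lemma shows that the effect of a constraint is essentially never undone.

**Lemma 4** *Let $j$ be inner.*

(i) *$\xi_n(s_j)\ge\sigma_j/2$ for $n\le T_j$.*

(ii) *If $\xi_m(s_j)\ge\sigma_j/2$, then $J_j(n)\ge J_j(m)-2^{-j-j^*}$ for all $n\ge m$.*

*Proof* We drop the index $j$. The definition of $K$ gives

$$\begin{aligned}A_n(t)-A_n(o)&=\eta\big(r_n(z)^\alpha-r_n(0)^\alpha\big),\\ A_n(s)-A_n(o)&=\eta\big(r_n(y)^\alpha-r_n(0)^\alpha\big)+\lambda\big(A_n(t)-A_n(o)\big).\end{aligned} \tag{14}$$

(i) Since $r_n(z)\le M$, we have $A_n(t)/A_n(o)\le1+4\eta M^\alpha\le M^\alpha$. Hence $\pi_n(t)\le\xi_n(t)\le\sigma$ for $n\le T$.

If also $\xi_n(s)\le\sigma$, then $\pi_nK(z)\le3\sigma$, and so $r_n(z)^\alpha\ge(M/3)^\alpha=4/\lambda$. By (14), $A_n(s)\ge A_n(o)$, and $\xi(s)$ does not decrease at this step.

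At every step, (14) gives $A_n(s)/A_n(o)\ge1-4\eta$. Thus $\xi(s)$ is multiplied by at least $(1-4\eta)^{1/\alpha}\ge1/2$. Since $\xi_0(s)=\sigma$, (i) follows by induction.

(ii) By (14),

$$\frac{A_l(s)}{A_l(o)}=(1-\lambda)\Big(1+\frac{\alpha\eta f(l)}{1-\lambda}\Big)+\lambda\frac{A_l(t)}{A_l(o)} .$$

Here $\lambda\le1/2$ and $|\eta f(l)|\le1/4$. Concavity of the logarithm and (13) yield

$$\log\frac{\xi_{l+1}(s)}{\xi_l(s)}\ge\eta f(l)-2\eta^2f(l)^2+\lambda\log\frac{\xi_{l+1}(t)}{\xi_l(t)} .$$

Sum over $m\le l<n$ and multiply by $\nu/\eta$. Since $\lambda\nu/\eta=\beta$, Lemma 3(ii) gives

$$J(m)-J(n)\le\frac\nu\eta\log\frac{\xi_n(s)}{\xi_m(s)}+2\eta D+\beta\log\frac{\xi_m(t)}{\xi_n(t)} .$$

By Lemma 3(i) and (11), the first term is at most $\eta$. The last term is at most $2B\beta/\tau\le4B\eta$. Since $1+4B\le D$, the sum is at most $3D\eta=2^{-j-j^*}$. □

### 5.3 Proof of Theorem 2

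*First step: the kernel.* For the last index $j$ of stage $k$ we have $\pi K(y_j)=\nu_j(2+\pi(a_k))$. So $\pi K$ determines all $\pi(a_k)$. The inner $y_j$ then determine $\pi(s_j)$, and the $z_j$ determine $\pi(t_j)$. This proves (i).

For (ii), take $M(z_j):=M_j$ and $M:=2$ elsewhere, and use (11).

*Second step: times at which the constraints almost hold.* Define

$$e_i(n):=\frac{\pi_nK(y_i)}{\nu_i}-2=\pi_n(w_i)+\frac{\eta_i}{\nu_i}\pi_n(s_i),$$

where $\pi(w)$ denotes the integral. Then $d_n\ge2\nu_ih(1+e_i(n)/2)$, and $h(1+x)\ge\min(x^2,1)/4$.

We have $\sum d_n\le H_0$ and $T_j-T_{j-1}\ge C_j/(2\nu_j)$. So there is an $n_j\in(T_{j-1},T_j]$ with $d_{n_j}\le\nu_j\rho_j^2/8$. As $\nu_i$ decreases, we obtain

$$|e_i(n_j)|\le\rho_j\qquad\text{for all }i\le j. \tag{15}$$

We put $n_0:=0$.

*Third step: the induction.* For $k=k(j)$, let $\gamma_j$ be the probability measure with mass $1-p_j$ at $a_k$ and mass $p_j$ at $a_{k+1}$. Let $\gamma_0$ be the point mass at $a_1$. The definitions give three facts:

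- $\gamma_j(w_j)=0$.
- For $i<j$ we have $\gamma_j(w_i)\le0$, with strict inequality only if $i$ is inner and $j<i^*$.
- For $i\le j<i^*$, the measure $\gamma_j$ charges $a_{k(i)+1}$.

Let $V_j(n):=\gamma_j(\log\xi_n)$. We claim that

$$V_j(n)\ge\log\Lambda+\sum_{i\le j}(u_i-2^{1-i})-\sum_{l<n}F_l^2\qquad\text{for }n_{j-1}\le n\le T_j. \tag{16}$$

For $j=0$ we only consider $n=0$, where (16) is an equality.

Whenever (16) holds, (9) and Lemma 3(ii) give

$$V_j(n)\ge\log\Lambda-4=\log(1/\delta)>0. \tag{17}$$

For $j\ge1$ the positive weights of $\gamma_j$ are at least $\Delta_j$. Together with Lemma 3(i), (17) then gives

$$\Delta_j\,\pi_n(a)\ge\chi_j\qquad\text{for every point }a\text{ charged by }\gamma_j. \tag{18}$$

Assume (16) for $j-1$, and put $m:=n_{j-1}$ and $k:=k(j)$. We first show that

$$V_j(m)-V_{j-1}(m)=(p_j-p_j^-)\log\frac{\xi_m(a_{k+1})}{\xi_m(a_k)}\ge u_j-2^{-j}. \tag{19}$$

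Suppose that $p_j^-=0$. Then $w_i(a_{k+1})=0$ for $i<j$. Lemma 3(ii)–(iv) gives $\log\xi_m(a_{k+1})\ge-k-2$, while $\log\xi_m(a_k)\le B$. This proves (19).

Suppose that $p:=p_j^->0$. By (15) and (18),

$$p\,\pi_m(a_k)-(1-p)\pi_m(a_{k+1})\le\rho_{j-1}\le2^{-j-1}p\,\pi_m(a_k).$$

So the quotient in (19) is at least $(1-2^{-j-1})\,p/(1-p)$, and (19) follows again.

We next show that

$$\xi_m(s_i)\ge\sigma_i/2\qquad\text{whenever }i<j\text{ and }\gamma_j(w_i)<0. \tag{20}$$

Such an $i$ is inner and satisfies $j<i^*$. For $i=j-1$, (20) is Lemma 4(i).

For $i<j-1$, let $l$ be the smaller of $j-1$ and the last index of stage $k(i)$. Then $l>i$, and

$$w_l-w_i=(p_l-p_i)\big(1_{a_{k(i)}}+1_{a_{k(i)+1}}\big).$$

Since $\gamma_{j-1}$ charges $a_{k(i)+1}$, (18) gives $\pi_m(w_l-w_i)\ge\chi_{j-1}$. By (15) and (10),

$$\frac{\eta_i}{\nu_i}\pi_m(s_i)\ge e_i(m)-e_l(m)+\chi_{j-1}\ge\frac{\chi_{j-1}}2\ge\frac{\chi_{i^*}}2\ge\frac{b_i}2 .$$

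Hence $\xi_m(s_i)\ge\pi_m(s_i)\ge\beta_i/2$, which proves (20).

Now let $m\le n\le T_j$. By Lemma 3(iv),

$$V_j(n)-V_j(m)\ge\sum_i\big(-\gamma_j(w_i)\big)\big(J_i(n)-J_i(m)\big)-\sum_{l=m}^{n-1}F_l^2 .$$

We have $|\gamma_j(w_i)|\le1$, and each term of the first sum is at least $-2^{-i-j}$. For $i<j$ this follows from (20) and Lemma 4(ii). For $i=j$ the term vanishes. For $i>j$ it follows from Lemma 3(iii). The first sum is therefore at least $-2^{-j}$. Together with (19), this proves (16).

*Fourth step: conclusion.* The intervals $[n_{j-1},T_j]$ cover all times. By (17), at each time some $a_k$ has $\xi_n(a_k)\ge1/\delta$. Hence $\pi_n(o)\le\delta$, which proves (iii).

Since $d_n\to0$, a setwise limit $\pi$ of a subsequence would satisfy $\pi K=G$. By (i) it would equal $\pi^*$, contradicting (iii).

Finally, let $j$ be the last index of stage $k$, and let $n=n_j$. Then:

- $\pi_n(a_{k+1})\ge e^{-B}$, by (17) and Lemma 3(i);
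- $\pi_n(a_l)\le\rho_j$ for $l\le k$, by (15) for the last index of stage $l$;
- $\pi_n(a_l)\le e\,2^{-l}$ for $l\ge k+2$, by Lemma 3(iii) and (iv).

Thus the total mass of the points $a_l$ with $l\ne k+1$ tends to zero as $k\to\infty$. For $O:=\{a_k:k\text{ odd}\}$ we obtain $\liminf\pi_n(O)=0$ and $\limsup\pi_n(O)\ge e^{-B}$. □

**Remark 3** The measures $K(\theta,\cdot)$ tend to $K(o,\cdot)$ in variation as $\theta$ leaves all finite sets. If $o$ is made the only accumulation point, then $\Theta$ is compact and the kernel is continuous and injective. In this topology $\pi_n$ converges to $\pi^*$ weakly but not in variation.

Alternatively, let the points of $O$ converge to an additional point $o'$ with $K(o',\cdot):=K(o,\cdot)$. The space is again compact and the kernel is continuous, though no longer injective. The set $O\cup\{o'\}$ is open and closed, so $(\pi_n)$ does not even converge weakly.

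The entropy condition in Theorem 1 cannot be weakened to absolute continuity either.

**Example 1** Let $G(0):=2/3$ and $G(j):=4^{-j}$ for $j\ge1$. On $\Theta:=\{a_k:k\ge0\}\cup\{t_i:i\ge1\}$ define, for $j\ge1$,

$$K(a_k,j):=\tfrac12G(j)\big(1+1_{\{j\le k\}}\big),\qquad K(t_i,j):=\tfrac12G(j)+\tfrac121_{\{i=j\}},$$

with the remaining mass at $0$. Then $K(\theta,\cdot)\ge G/2$. An exact solution is given by $\pi^*(a_0)=2/3$ and $\pi^*(t_i)=G(i)$.

Suppose first that $\pi_0$ charges all $a_k$ but no $t_i$ with $i>N$. By Jensen's inequality and Lemma 1,

$$\log\frac{\pi_{n+1}(a_k)}{\pi_n(a_k)}\ge K(\log r_n)(a_k)\ge H(G|\pi_nK)-4^{-k}.$$

As $k$ is arbitrary, $\liminf H(G|\pi_nK)=0$. Evaluating $\pi_nK$ at $N+1$ shows that $\pi_n(\{a_k:k>N\})>1/2$ for some $n$.

This inequality is an open condition on $\pi_0$, because $r_n\le2$ makes each step of (4) continuous in variation. We can therefore give $t_1,t_2,\dots$ positive initial weights one after another, so small that all these inequalities survive in the limit. Then $\pi^*\ll\pi_0$, but $(\pi_n)$ is not tight on the discrete space $\Theta$. So it does not converge in variation.

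**Remark 4** Our results do not decide convergence for particular kernels without a lower bound, such as Gaussian convolution on the whole line with continuous data.

## 6 An Example

Let $\vartheta$ take values in a compact interval of $(0,\infty)$, and let $W$ be an independent Brownian motion under $P_0$. The price process is

$$dS_t=\vartheta S_t\,dW_t,\qquad S_0=1\qquad(0\le t\le T).$$

The filtration is generated by $\vartheta$ and $W$, and $\mathcal F=\mathcal F_T$. By martingale representation, the absolutely continuous martingale measures are exactly the measures $P_\pi$.

The investor knows the law $G$ of $Y:=(S_T\vee\frac12)\wedge2$. With respect to Lebesgue measure plus point masses at $\frac12$ and $2$, the kernel has a density that is bounded above and away from zero. So Theorem 1 applies whenever (A1) holds.

To obtain instances in which the data are not exact, let $F$ be a measurable function that vanishes outside $(\frac12,2)$ and satisfies $|F|\le\frac14$. Put

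$$X(y):=1+F(y)-yF(1/y)\ge\tfrac14 .$$

Put-call symmetry gives $KX=1$, so the claim $X(Y)$ has price one for every volatility.

Take any $\pi^*$ with $H(\pi^*|\pi_0)<\infty$, and let $G$ be proportional to $X^{1/\alpha}\,\pi^*K$. Then $\zeta=X$. For every $\pi\ll\pi_0$,

$$\int\phi(g_\pi/g^*)\,d\Gamma\le\int KX\,d\pi-1=0 .$$

Hence $\pi^*$ is a solution, and the measures $Q_n$ converge in variation to a worst case measure.

## 7 Perturbed Information

Usually $G$ is known only approximately, and the iteration has to be stopped. Let $\alpha=1$. In this section densities are taken with respect to a fixed probability measure on $\mathsf Y$.

Let $G^\delta$ be probability measures with $\|G^\delta-G\|\le\delta$, and let $\pi_n^\delta$ be the corresponding iterates starting from $\pi_0$. We use a stopping rule of the discrepancy type studied in [15]:

$$n(\delta):=\inf\{n:H(G^\delta|\pi_n^\delta K)\le\kappa\delta\}.$$

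With Theorem 1 at hand, the usual argument for iterative regularization [10] gives strong convergence.

**Proposition 2** *Assume that $G$ has an exact solution of finite entropy with respect to $\pi_0$. Assume that the densities of $K$ and of all $G^\delta$ lie in $[c,1/c]$ for some $c\in(0,1)$, and let $\kappa>2\log(1/c)$. Then $n(\delta)<\infty$, and*

$$H\big(\pi_\infty\big|\pi^\delta_{n(\delta)}\big)\to0\qquad\text{as }\delta\to0,$$

*where $\pi_\infty$ is the limit for exact data. In particular, $\pi^\delta_{n(\delta)}\to\pi_\infty$ in variation.*

*Proof* By Theorem 1, $\pi_\infty K=G$, $H(\pi_\infty|\pi_0)<\infty$ and $H(\pi_\infty|\pi_m)\to0$. Let $r_n^\delta:=dG^\delta/d(\pi_n^\delta K)$. Then $|\log r_n^\delta|\le2\log(1/c)$, and Jensen's inequality gives

$$H(\pi_\infty|\pi_n^\delta)-H(\pi_\infty|\pi^\delta_{n+1})\ge\int\log r_n^\delta\,dG\ge H(G^\delta|\pi_n^\delta K)-2\delta\log(1/c).$$

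For $n<n(\delta)$ the right-hand side exceeds $(\kappa-2\log(1/c))\delta>0$. Hence $n(\delta)$ is finite, and $H(\pi_\infty|\pi_n^\delta)$ decreases up to this time.

By the bounds on the densities and induction on $m$, $\log(d\pi_m^\delta/d\pi_m)$ tends to zero uniformly as $\delta\to0$, for each fixed $m$.

Every sequence $\delta\to0$ has a subsequence along which $n(\delta)$ either tends to infinity or is constant. In the first case,

$$\limsup H\big(\pi_\infty\big|\pi^\delta_{n(\delta)}\big)\le H(\pi_\infty|\pi_m)\qquad\text{for every }m,$$

and the right-hand side tends to zero. In the second case, let $m$ be the constant value. The stopping rule gives $\pi_mK=G$. So $\pi_m$ is a fixed point of (2) and equals $\pi_\infty$, and the claim follows again. □
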